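# SECOND-ORDER CONDITIONS WITH ONE MULTIPLIER: THE SHARP ORDER IN YUAN'S LEMMA FOR AT LEAST $n^{1+\varepsilon}$ FORMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

The sufficient conditions for a minimum which Ioffe and Tikhomirov [2] and Đỗ Văn Lưu [1, Theorem 2.2] derive from local K-functions use one Lagrange multiplier. In the necessary conditions of Levitin, Milyutin and Osmolovskii [3] (see also [1, Section 4]) the multiplier changes with the direction. One would like to know on how large a subspace a single multiplier can serve.

This is a question about quadratic forms. Let $p(n,k)$ be the largest integer with the following property: whenever $k$ quadratic forms on $\mathbb R^n$ satisfy $\max_i q_i(x)\ge 0$ for all $x$, some convex combination of them has at least $p(n,k)$ non-negative eigenvalues. Yuan [4] proved that $p(n,2)=n$, and Chen and Yuan [5] that $p(n,3)\ge n-1$. The index theorems (see Arutyunov [6], Agrachev and Lerario [7]) give $p(n,k)\ge n-k+1$. Haeser [8] and Behling, Haeser, Ramos and Viana [9] admit any number of constraints, under rank restrictions. None of these results gives information on general forms when $k$ is much larger than $n$.

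We determine the order of $p(n,k)$ in this range. For every fixed $\varepsilon>0$,
$$p(n,k)\asymp 1+n\Big(\frac{\ln\ln k}{\ln k}\Big)^2\qquad\text{for } k\ge\max\{16,\,n^{1+\varepsilon}\},\tag{1.1}$$
with constants depending only on $\varepsilon$ (Theorem 4.1).

The main point is the upper bound. The natural examples, made from coverings of the sphere by caps, need exponentially many forms to reach $p=1$, and they suggest the order $n/\ln k$. Theorem 3.1 shows that $\exp(O(\sqrt n\ln n))$ forms suffice. The construction converts a set system from the theory of Boolean functions [11], [12] into quadratic forms.

Section 2 contains the lower bound and applies it to cone-constrained problems in Banach spaces with finitely many generating multipliers. Section 3 contains the construction. In Section 4 we obtain (1.1) and show that the corresponding result on K-functions has the best possible order in the same range. We also find that the least number of ellipsoids in a good cover of $\mathbb{RP}^{n-1}$ is $\exp(\Theta(\sqrt n\ln n))$.

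## 2. A GENERAL ONE-MULTIPLIER CONDITION FOR PROBLEM (I) AND ITS CONSEQUENCES

Let $X,Y$ be real Banach spaces and $M\subset Y$ a closed convex cone. Let $f_0$ and $F$ be defined near $x_0\in X$, with values in $\mathbb R$ and $Y$. We study the problem
$$\text{(I)}\qquad\begin{cases} f_0(x)\to\inf,\\ F(x)\in M.\end{cases}$$
Put $\mathcal L(x,\Lambda)=f_0(x)+\langle\Lambda,F(x)\rangle$. Denote by $\Omega$ the set of all $\Lambda\in Y^*$ which are non-positive on $M$ and satisfy $\mathcal L'_x(x_0,\Lambda)=0$.

**Assumptions.**

(i) $f_0$ and $F$ are of class $C^2$ near $x_0$;

(ii) $F(x_0)=0$;

(iii) $F$ is $M$-regular at $x_0$, that is, $F'(x_0)X-M=Y$.

We recall one known result. The usual curvature term is absent from it because $M$ is a cone, $F(x_0)=0$ and $F'(x_0)\xi=0$.

**THEOREM 2.1** ([10, Theorems 3.9 and 3.45]). *Let (i)–(iii) hold and let $x_0$ be a local solution of Problem (I). Then for every $\xi\in\operatorname{Ker}F'(x_0)$ there is $\Lambda\in\Omega$ with $\mathcal L''_{xx}(x_0,\Lambda)(\xi,\xi)\ge0$.*

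Quadratic forms on $\mathbb R^n$ are identified with symmetric matrices, and $i_+(T)$ is the number of positive eigenvalues of $T$. The Euclidean and Hilbert–Schmidt norms are written $|\cdot|$ and $\|\cdot\|_{HS}$, and $g$ is a standard Gaussian vector in $\mathbb R^n$. The number $\rho=\rho(n,k)>1$ is defined by
$$\rho\ln(1+\rho)=\ln(enk^2).\tag{2.1}$$

**DEFINITION 2.1.** *A splitting of a symmetric matrix $T$ is a triple $(P,Q,B)$, where $P\ne0$ and $Q$ are orthogonal projections and $B$ is positive semidefinite. The three ranges must be mutually orthogonal and lie in the range of $T$, and we require*
$$\langle Tx,x\rangle\ge|Px|^2-\langle Bx,x\rangle\quad\text{whenever } Qx=0,\tag{2.2}$$
$$\operatorname{tr}Q\le\rho,\qquad \operatorname{tr}B\le3\rho^2\operatorname{tr}P.\tag{2.3}$$
*The weight of the splitting is the matrix $G=P+\rho Q+B$.*

By (2.3),
$$\operatorname{tr}G\le5\rho^2\operatorname{tr}P.\tag{2.4}$$

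**LEMMA 2.1.** *Suppose that $\langle Tg,g\rangle>0$ with probability at least $1/k$. Then there is $\lambda>0$ such that, for all symmetric $T'$ near $T$, the matrix $\lambda T'$ has a splitting depending continuously on $T'$.*

*Proof.* Let $a_1\ge a_2\ge\dots$ be the positive eigenvalues of $T$, and $-b_1,-b_2,\dots$ the negative ones. Choose an index $s$ at which $ja_j$ is largest, and rescale $T$ so that $a_s=1$. Then $a_j\le s/j$ for all $j$. In particular, the $s$ largest eigenvalues are strictly larger than the others.

Since $a_1\le s$, we have
$$\frac1k\le \mathbb E\exp\frac{\langle Tg,g\rangle}{4s}=\det\Big(I-\frac T{2s}\Big)^{-1/2}.$$
Hence
$$\sum_l\ln\Big(1+\frac{b_l}{2s}\Big)\le2\ln k-\sum_{j=1}^n\ln\Big(1-\frac1{2j}\Big)\le 2\ln k+\sum_{j=1}^n\frac1j\le\rho\ln(1+\rho).$$
The number $h$ of those $b_l$ which exceed $2s\rho$ is therefore at most $\rho$. For the other $b_l$, concavity gives
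$$\ln\Big(1+\frac{b_l}{2s}\Big)\ge\frac{b_l}{2s\rho}\ln(1+\rho),$$
so their sum is at most $2s\rho^2$.

Take $\lambda=5/4$. For $T'$ near $T$, let $P$ and $Q$ be the spectral projections for the $s$ largest and the $h$ smallest eigenvalues of $\lambda T'$. Let $B$ be the negative part of $\lambda T'(I-Q)$. Both groups of eigenvalues are separated from the rest of the spectrum, so $P,Q,B$ are continuous in $T'$.

At $T'=T$ the $s$ largest eigenvalues are at least $5/4$, the $h$ smallest are negative, and $\operatorname{tr}B\le\frac52\rho^2s$. Thus Definition 2.1 is satisfied in a neighbourhood of $T$. ∎

The next lemma chooses coordinates. It is similar in spirit to Forster's isotropic position [14].

**LEMMA 2.2.** *Let $A_1,\dots,A_k$ be symmetric matrices with $\max_i\langle A_ix,x\rangle>0$ for $x\neq0$. Then there are a positive definite matrix $W$, a number $\gamma>0$ and a random quadruple $(T,P,Q,B)$, taking finitely many values, such that:*

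*a) $T$ is always a positive multiple of some $WA_iW$, and $(P,Q,B)$ is a splitting of $T$;*

*b) its weight satisfies $\mathbb EG=\gamma I$.*

*Proof.* Let $\mathcal D$ be the compact convex set of positive semidefinite matrices of trace one. For $W\in\mathcal D$ we have $Wg\ne0$ almost surely, so Lemma 2.1 applies to at least one of the matrices $WA_iW$.

Hence $\mathcal D$ is covered by finitely many relatively open sets, on each of which a fixed positive multiple of some $WA_iW$ has a continuous splitting. Use the values at $W$ of a subordinate partition of unity as probabilities. We obtain, for each $W\in\mathcal D$, a random quadruple satisfying a). Its mean weight $\overline G(W)$ is continuous in $W$, positive semidefinite and non-zero, and its range lies in the range of $W$.

By Brouwer's theorem, the map which sends $W$ to the point of $\mathcal D$ nearest to $W-\overline G(W)$ has a fixed point $W$. Write $\overline G=\overline G(W)$. Then $W$ minimizes $\operatorname{tr}(\overline GW')$ over $W'\in\mathcal D$. So the range of $W$ lies in the eigenspace of $\overline G$ for its least eigenvalue $\gamma$.

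The range of $\overline G$ then lies in this eigenspace too, that is, $\overline G^2=\gamma\overline G$. As $\overline G\ne0$, we get $\gamma>0$. Thus $\overline G$ is invertible, $\overline G=\gamma I$, and $W$ has full range. ∎

We now select forms at random, as in the restricted invertibility theorem of Bourgain and Tzafriri [15].

**LEMMA 2.3.** *Let $(T_j,P_j,Q_j,B_j)$, $j=1,\dots,\nu$, be independent copies of the quadruple of Lemma 2.2, and let $\bar s=\mathbb E\operatorname{tr}P$. Then*
$$\gamma n\le5\rho^2\bar s,\qquad \mathbb E\,i_+(T_1+\dots+T_\nu)\ge\nu\bar s\,\big(1-4(\nu-1)\gamma\big).\tag{2.5}$$

*Proof.* The first inequality follows from (2.4).

Let $\mathcal H$ be the external orthogonal sum of the ranges of all the $P_j$ and $Q_j$. For $u=(a_j,b_j)_j\in\mathcal H$, with $a_j$ in the range of $P_j$ and $b_j$ in that of $Q_j$, put
$$x=\sum_j(a_j+\rho^{-1/2}b_j),$$
$$E_1u=\big(P_lx-a_l,\ \rho^{1/2}Q_lx-b_l\big)_l,\qquad E_2u=\big(B_l^{1/2}x\big)_l .$$
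The diagonal blocks $l=j$ of the operator $E=(E_1,E_2)$ vanish, because the three ranges in a splitting are orthogonal. Therefore
$$\|E\|_{HS}^2=\sum_{j\ne l}\operatorname{tr}\big[G_l(P_j+\rho^{-1}Q_j)\big].$$
By independence, (2.3) and $\bar s\ge1$,
$$\mathbb E\|E\|_{HS}^2\le2\nu(\nu-1)\gamma\bar s.\tag{2.6}$$

The equations $Q_lx=0$, $l=1,\dots,\nu$, define a subspace of $\mathcal H$ of dimension at least $\sum_j\operatorname{tr}P_j$. The eigenvectors of $E^*E$ with eigenvalues less than $1/2$ span a subspace of codimension at most $2\|E\|_{HS}^2$. Let $u\ne0$ belong to both. Then $|E_1u|+|E_2u|\le\sqrt2\,|Eu|<|u|$, so
$$\Big(\sum_l|P_lx|^2\Big)^{1/2}=|u+E_1u|>|E_2u|=\Big(\sum_l\langle B_lx,x\rangle\Big)^{1/2}.$$
By (2.2), $\sum_l\langle T_lx,x\rangle>0$. In particular $x\neq0$, so the map $u\mapsto x$ is injective on the intersection of the two subspaces. Hence
$$i_+(T_1+\dots+T_\nu)\ge\sum_j\operatorname{tr}P_j-2\|E\|_{HS}^2 .$$
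Taking expectations and using (2.6), we obtain (2.5). ∎

**THEOREM 2.2.** *Let $q_1,\dots,q_k$ be quadratic forms on $\mathbb R^n$ with $\max_iq_i(x)>0$ for $x\ne0$. Then some convex combination of them has at least $n/(80\rho^2)$ positive eigenvalues. Consequently*
$$p(n,k)\ge\frac n{80\,\rho(n,k)^2}.\tag{2.7}$$

*Proof.* Take $\nu=\lceil1/(8\gamma)\rceil$ in Lemma 2.3. For some outcome,
$$i_+(T_1+\dots+T_\nu)\ge\frac{\nu\bar s}2\ge\frac{\bar s}{16\gamma}\ge\frac n{80\rho^2}.$$
This sum is congruent to a positive multiple of a convex combination of the $q_i$.

If we only know that $\max_iq_i\ge0$, we apply the first assertion to the forms $q_i+\delta|x|^2$. Letting $\delta\to0$ along a sequence on which the coefficients converge gives (2.7). ∎

**THEOREM 2.3.** *Let (i)–(iii) hold and let $x_0$ be a local solution of Problem (I). Suppose that $\Omega$ is the convex hull of $k$ functionals, and let $H$ be an $n$-dimensional subspace of $\operatorname{Ker}F'(x_0)$. Then there is one $\Lambda\in\Omega$ for which $\mathcal L''_{xx}(x_0,\Lambda)$ is non-negative on a subspace of $H$ of dimension at least $n/(80\rho(n,k)^2)$.*

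*Proof.* The Hessian is affine in $\Lambda$. By Theorem 2.1, the Hessians of the $k$ functionals have a non-negative maximum on $H$. Apply (2.7). ∎

**Applications.**

1) Consider the mathematical programming problem
$$\text{(II)}\qquad\begin{cases} f_0(x)\to\inf,\\ f_i(x)\le0,\quad i=1,\dots,m.\end{cases}$$

**COROLLARY 2.1.** *Let $x_0$ be a local solution of Problem (II), and let $F=(f_1,\dots,f_m)$ satisfy (i)–(iii) with $M=\mathbb R^m_-$. If $F'(x_0)$ has rank $d$, then the conclusion of Theorem 2.3 holds with $k=(m+1)^d$.*

*Proof.* By (iii), $\Omega$ is a bounded polyhedron. The gradients in the support of a vertex are linearly independent. So the support has at most $d$ elements and determines the vertex. ∎

2) Following [2], we call $\varphi$ a *local K-function of Problem (I) along a subspace $H$* if $\varphi(x_0)=f_0(x_0)$ and, for $x\in x_0+H$ near $x_0$,
$$\varphi(x)\le f_0(x),\qquad\text{and}\qquad \varphi(x)\ge\varphi(x_0)\ \text{ when } F(x)\in M.$$

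**COROLLARY 2.2.** *Let (i), (ii) hold. Let $\Lambda_1,\dots,\Lambda_k\in\Omega$, and suppose that $\max_i\mathcal L''_{xx}(x_0,\Lambda_i)(\xi,\xi)>0$ for all $\xi\ne0$ in an $n$-dimensional subspace of $X$. Then for some $\Lambda\in\Omega$ the function*
$$\varphi(x)=f_0(x_0)-\langle\Lambda,F(x)\rangle$$
*is a local K-function along a subspace of dimension at least $n/(80\rho(n,k)^2)$.*

*Proof.* Theorem 2.2 gives $\Lambda\in\Omega$ whose Hessian is positive definite on a finite-dimensional subspace $H$ of the required dimension. Then $f_0-\varphi=\mathcal L(\cdot,\Lambda)-f_0(x_0)$ is non-negative on $x_0+H$ near $x_0$. The other two requirements follow from (ii) and the definition of $\Omega$. ∎

## 3. A SMALL SYSTEM OF FORMS WITH ONE NON-NEGATIVE EIGENVALUE

We shall use the fact that, for $0<\eta<1$, the unit sphere of $\mathbb R^m$ has an $\eta$-net of at most $(3/\eta)^m$ points.

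*Example 3.1.* Let $v$ run through a $\frac12$-net of the unit sphere of $\mathbb R^n$. The forms $\langle x,v\rangle^2-\frac23|x|^2$ have a positive maximum at every $x\neq0$. Each convex combination has at most one non-negative eigenvalue, since a positive semidefinite matrix of trace one has at most one eigenvalue $\ge\frac23$. This example uses exponentially many forms.

**THEOREM 3.1.** *There is an absolute constant $C_0\ge1$ with the following property. For every $n\geq 1$ there are at most $(2n)^{C_0\sqrt n}$ quadratic forms on $\mathbb R^n$ such that:*

*a) their maximum is positive at every $x\ne0$;*

*b) each of their convex combinations has at most one non-negative eigenvalue.*

Each form will test whether $O(\sqrt n)$ linear measurements of $x$ are nearly proportional to a prescribed vector. Any two forms will share a measurement which at least one of them prescribes to be non-zero.

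The first lemma supplies the pattern of measurements, and we claim no originality for it. Such set systems are the combinatorial content of the nearly quadratic gap between unambiguous and ordinary certificate complexity, found by Balodis, Ben-David, Göös, Jain and Kothari [11]. The use of random orderings to avoid logarithmic factors is recalled from Pabbaraju [12]. We write $[r]=\{1,\dots,r\}$.

**LEMMA 3.1.** *For each pair $\alpha=(i,S)$ with $i\in[r]$, $S\subset[r]$ and $|S|\ge r/2$, put $C_\alpha=\{i\}\times S$. There are sets $O_\alpha$ with $C_\alpha\subset O_\alpha\subset[r]^2$ and $|O_\alpha|\le6r$ such that*
$$O_\alpha\cap O_\beta\cap(C_\alpha\cup C_\beta)\ne\emptyset\qquad\text{for all }\alpha,\beta.\tag{3.1}$$

*Proof.* Let $\pi_1,\dots,\pi_r$ be independent uniformly random permutations of $[r]$, and put
$$\tau_j(S)=\min\{t:\pi_j(t)\in S\}.$$
For $|S|\ge r/2$, the event $\tau_j(S)>t$ has probability at most $2^{-t}$. Hence $\mathbb E(3/2)^{\tau_j(S)}\le3$, and
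$$\mathbb P\Big(\sum_j\tau_j(S)>5r\Big)\le3^r(2/3)^{5r}=(32/81)^r<2^{-r}.$$
We can therefore fix the permutations so that $\sum_j\tau_j(S)\le5r$ for all these $S$. For $\alpha=(i,S)$ define
$$O_\alpha=C_\alpha\cup\{(j,\pi_i(t)):\ j\in[r],\ 1\le t\le\tau_j(S)\}.$$
Then $|O_\alpha|\le6r$.

Let $\beta=(j,S')$. Interchanging $\alpha$ and $\beta$ if necessary, assume that $t=\tau_i(S')\le\tau_j(S)$. The point $(j,\pi_i(t))$ then belongs to $C_\beta\cap O_\alpha$, which proves (3.1). ∎

The second lemma supplies the measurements. It is a weak version of Kashin's theorem [16].

**LEMMA 3.2.** *Let $N\ge4n$ and $\theta=1/(400N^2)$. There are linear forms $z_1,\dots,z_N$ on $\mathbb R^n$ such that, for every unit vector $x$, we have $\sum_cz_c(x)^2\le1$ and $|z_c(x)|\ge\theta$ for at least $N/2$ indices $c$.*

*Proof.* Let $g_1,\dots,g_N$ be independent standard Gaussian vectors. By Markov's inequality, $\sum_c|g_c|^2\le N^2$ with probability at least $3/4$.

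Put $\delta=1/(400N)$ and take a $(\delta/N)$-net of the unit sphere with at most $(3N/\delta)^{N/4}$ points. For a unit vector $y$, the event $|\langle g_c,y\rangle|\le2\delta$ has probability at most $2\delta$. So the probability that, for some $y$ in the net, it occurs for at least $N/2$ indices is at most
$$(3N/\delta)^{N/4}\,2^N(2\delta)^{N/2}=(192N\delta)^{N/4}<\tfrac12 .$$

Fix an outcome in which this does not happen and $\sum_c|g_c|^2\le N^2$. Passing to the nearest point of the net, we see that every unit $x$ satisfies $|\langle g_c,x\rangle|\ge\delta$ for at least $N/2$ indices. Take $z_c=\langle g_c,\cdot\rangle/N$. ∎

*Proof of Theorem 3.1.* Let $r=\lceil2\sqrt n\rceil$ and $N=r^2$. Index the forms of Lemma 3.2 by $c\in[r]^2$, and take the sets of Lemma 3.1. Put
$$Z_\alpha x=(z_c(x))_{c\in O_\alpha},\qquad \eta=\theta^3/30 .$$
For each $\alpha$ choose an $\eta$-net of the unit sphere of $\mathbb R^{O_\alpha}$ with at most $(3/\eta)^{6r}$ points. Keep only those of its points $e$ for which
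$$|e_c|\ge\theta/2\qquad\text{for all }c\in C_\alpha.\tag{3.2}$$
For each resulting pair $i=(\alpha,e)$ define
$$\ell_i(x)=\langle e,Z_\alpha x\rangle,\qquad R_ix=Z_\alpha x-\ell_i(x)e,$$
$$q_i(x)=\ell_i(x)^2-\frac{|R_ix|^2}{4\eta^2}-\frac{\theta^2}4|x|^2.\tag{3.3}$$
There are at most $r2^r(3/\eta)^{6r}$ such forms. Since $1/\eta$ is a constant multiple of $r^{12}$, this number is at most $(2n)^{C_0\sqrt n}$.

*Property a).* Let $|x|=1$. By Lemma 3.2, some row of $[r]^2$ contains at least $r/2$ indices with $|z_c(x)|\ge\theta$. So there is $\alpha$ such that this inequality holds throughout $C_\alpha$. The vector $w=Z_\alpha x$ satisfies $\theta\le|w|\le1$.

A point $e$ of the net within distance $\eta$ of $w/|w|$ satisfies (3.2). For $i=(\alpha,e)$ we have $|R_ix|\le\eta|w|$ and $\ell_i(x)^2=|w|^2-|R_ix|^2$. Thus
$$q_i(x)\ge\Big(1-\eta^2-\frac14\Big)|w|^2-\frac{\theta^2}4\ge\frac{\theta^2}4 .$$

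*Property b).* Suppose that a convex combination $\sum t_iq_i$ is non-negative on a two-dimensional subspace $H$. Restrict all linear maps to $H$, and represent linear forms on $H$ by vectors of $\mathbb R^2$ in an orthonormal basis. Then $|\ell_i|\le1$. Put $d_i=\|R_i|_H\|_{HS}$.

Taking the trace of $\sum t_iq_i$ on $H$, we get
$$\sum_it_id_i^2\le4\eta^2.\tag{3.4}$$
By (3.3), both eigenvalues of $\sum t_i\ell_i\ell_i^{\mathsf T}$ are at least $\theta^2/4$. The Cauchy–Binet formula gives
$$\frac{\theta^4}{16}\le\frac12\sum_{i,j}t_it_j\det(\ell_i,\ell_j)^2.\tag{3.5}$$

Let $i=(\alpha,e)$ and $j=(\beta,e')$. By (3.1) there is $c\in O_\alpha\cap O_\beta$ which lies, say, in $C_\alpha$. The linear form $z_c$ has the two expressions
$$z_c=e_c\ell_i+(R_i)_c=e'_c\ell_j+(R_j)_c .$$
Taking the determinant with $\ell_j$, we find that $|e_c|\,|\det(\ell_i,\ell_j)|\le d_i+d_j$. By (3.2),
$$\det(\ell_i,\ell_j)^2\le\frac8{\theta^2}(d_i^2+d_j^2).$$
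This inequality is symmetric in $i$ and $j$, so it also holds when $c\in C_\beta$. Inserting it in (3.5) and using (3.4), we obtain
$$\frac{\theta^4}{16}\le\frac{32\eta^2}{\theta^2}=\frac{32}{900}\,\theta^4,$$
which is false. ∎

**COROLLARY 3.1.** *There is an absolute constant $C$ with the following property. If $\kappa=k/n\ge16$, then there are $k$ quadratic forms on $\mathbb R^n$ whose maximum is positive at every $x\ne0$ and whose convex combinations all have at most*
$$1+Cn\Big(\frac{\ln\ln\kappa}{\ln\kappa}\Big)^2$$
*non-negative eigenvalues.*

*Proof.* Let $b$ be the integer part of $\big(\ln\kappa/(2C_0\ln\ln\kappa)\big)^2$, and take $C=8C_0^2$. If $b=0$, the asserted bound exceeds $n$ and there is nothing to prove. If $b\geq1$, then $\ln(2b)\le2\ln\ln\kappa$, so $(2b)^{C_0\sqrt b}\le\kappa$.

Divide the coordinates into $\lceil n/b\rceil$ blocks of size at most $b$. On each block take the forms of Theorem 3.1, regard them as forms on $\mathbb R^n$, and subtract $\delta|x|^2$ from each. For small $\delta>0$ their maximum is still positive on the unit sphere. There are at most $n\kappa=k$ of them, and we repeat some if necessary.

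Before the subtraction, a convex combination has at most one positive eigenvalue in each block. After it, the combination has at most $\lceil n/b\rceil$ non-negative eigenvalues, which gives the bound. ∎

## 4. THE SHARP ORDER AND SOME OF ITS CONSEQUENCES

For $k\ge16$ put
$$\Phi(n,k)=1+n\Big(\frac{\ln\ln k}{\ln k}\Big)^2 .$$

**THEOREM 4.1.** *There is an absolute constant $c>0$, and for each $\varepsilon>0$ a constant $C_\varepsilon$, such that*
$$c\,\Phi(n,k)\le p(n,k)\le C_\varepsilon\,\Phi(n,k)\qquad\text{whenever } k\ge\max\{16,n^{1+\varepsilon}\}.$$
*The lower bound needs only $k\ge\max\{16,n\}$. The upper bound is achieved by forms whose maximum is positive at every $x\neq0$.*

*Proof.* If $k\ge\max\{16,n\}$, then (2.1) gives $\rho\ln(1+\rho)\le4\ln k$, whence $\rho=O(\ln k/\ln\ln k)$. The lower bound follows from (2.7) and the obvious inequality $p(n,k)\ge1$.

If $k\ge n^{1+\varepsilon}$, then $k^{\varepsilon/(1+\varepsilon)}\le\kappa\le k$. When $\kappa\ge16$, the upper bound follows from Corollary 3.1. When $\kappa<16$, both $k$ and $n$ are bounded in terms of $\varepsilon$, and we may take every form equal to $|x|^2$. ∎

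*Remark.* The order of $p(n,k)$ is not determined here when $k=n^{1+o(1)}$. In that range our lower bound involves $\ln k$ and our upper bound involves $\ln(k/n)$.

We return to the optimality conditions. Consider the following problem in the variables $(x,t)\in\mathbb R^n\times\mathbb R$:
$$\text{(III)}\qquad\begin{cases} t\to\inf,\\ q_i(x)-t\le0,\quad i=1,\dots,k.\end{cases}$$
It has the form (I), with $F(x,t)=(q_i(x)-t)_i$ and $M=\mathbb R^k_-$. Assumptions (i)–(iii) hold at the origin, and $\operatorname{Ker}F'(0)=\mathbb R^n\times\{0\}$. The set $\Omega$ is the standard simplex, so it has $k$ vertices and contains a strictly positive multiplier.

The next theorem shows that Theorem 2.3 and Corollary 2.2 have the best possible order in the range of Theorem 4.1. This remains so for the non-smooth K-functions of [1, Theorem 3.2].

**THEOREM 4.2.** *Let $k\ge\max\{16,n^{1+\varepsilon}\}$. The quadratic forms in Problem (III) can be chosen so that:*

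*a) for some $\sigma>0$, every admissible point satisfies $t\ge\sigma|x|^2$;*

*b) for every $\Lambda\in\Omega$, the Hessian of the Lagrangian has at most $C_\varepsilon\Phi(n,k)$ non-negative eigenvalues on $\operatorname{Ker}F'(0)$;*

*c) if $\Lambda\in\Omega$ and $\varphi_\beta=-\langle\Lambda,F\rangle-\beta\|F\|$ is a local K-function along a subspace $H$, either for $\beta=0$ or for arbitrarily small $\beta>0$, then $\dim H\le C_\varepsilon\Phi(n,k)+1$.*

*Proof.* Take the forms of Theorem 4.1. Then a) follows from compactness of the sphere. Assertion b) holds because the Lagrangian equals $\sum\Lambda_iq_i(x)$.

For c), apply the inequality $\varphi_\beta\le t$ at the points $(x,0)\in H$. By homogeneity,
$$\sum_i\Lambda_iq_i(x)+\beta\|F(x,0)\|\ge0$$
at all such points. Taking $\beta=0$ or letting $\beta\to0$, we see that $\sum\Lambda_iq_i$ is non-negative on a subspace of dimension at least $\dim H-1$. Now use b). ∎

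The last result is a geometric form of the case $p=1$. An *ellipsoid* in $\mathbb{RP}^{n-1}$ is a set $\{[x]:q(x)>0\}$, where $q$ has one positive and $n-1$ negative eigenvalues. A finite open cover is *good* if all non-empty intersections of its members are contractible.

Adiprasito, Avvakumov and Karasev [13] constructed triangulations of $\mathbb{RP}^{n-1}$ with $\exp(O(\sqrt n\ln n))$ vertices, and hence good covers of this size by open stars. For ellipsoids we obtain the same order together with a matching lower bound.

**THEOREM 4.3.** *There are absolute constants $c_1,c_2>0$ such that, for $n\ge2$, the least number of ellipsoids in a good cover of $\mathbb{RP}^{n-1}$ lies between $n^{c_1\sqrt n}$ and $n^{c_2\sqrt n}$.*

*Proof.* Take those forms of Theorem 3.1 which have a positive eigenvalue. They define ellipsoids covering $\mathbb{RP}^{n-1}$.

Suppose that the forms $q_i$, $i\in J$, are all positive at two non-proportional vectors $x,y$. The values $q_i(x,y)$ of their bilinear forms are non-zero and have a common sign. Otherwise some convex combination would have $q(x,y)=0$, and it would be positive definite on the plane spanned by $x$ and $y$.

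Hence the intersection of these ellipsoids is the projective image of
$$\bigcap_{i\in J}\{y:\ q_i(y)>0,\ q_i(x,y)>0\}.$$
This is a convex cone contained in an open half-space, so its image is contractible. This proves the upper bound.

Conversely, let $q_1,\dots,q_k$ define a good cover by ellipsoids $U_1,\dots,U_k$, and suppose that $n>40\rho(n,k)^2$. Every $q_i$ has one positive eigenvalue. The projections $P$ constructed in Lemma 2.1 therefore have rank one, and Lemma 2.3 gives $\bar s=1$ and $\gamma<1/8$. With $\nu=2$ it gives
$$\mathbb E\,i_+(T_1+T_2)\ge2-8\gamma>1 .$$
So a non-negative combination of two forms $q_i,q_j$ is positive definite on a plane, and $U_i\cup U_j$ contains a projective line.

Since the cover is good, van Kampen's theorem shows that each component of $U_i\cup U_j$ is simply connected. This is impossible, because a projective line is not null-homotopic in $\mathbb{RP}^{n-1}$.

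Thus $\rho\ge\sqrt{n/40}$, and (2.1) gives the lower bound for large $n$. For the remaining $n$ it follows from $k\ge2$, after decreasing $c_1$. ∎

## REFERENCES

[1] Đỗ Văn Lưu – *Necessary and sufficient conditions for some general optimization problems*. Acta Math. Vietnamica 7, No. 2 (1982).

[2] A. D. Ioffe and V. M. Tikhomirov – *Theory of Extremal Problems*. North-Holland, Amsterdam, 1979.

[3] E. S. Levitin, A. A. Milyutin and N. P. Osmolovskii – *Conditions of high order for a local minimum in problems with constraints*. Russian Math. Surveys 33, No. 6 (1978), 97–168.

[4] Y. Yuan – *On a subproblem of trust region algorithms for constrained optimization*. Math. Programming 47 (1990), 53–63.

[5] X. Chen and Y. Yuan – *A note on quadratic forms*. Math. Programming 86 (1999), 187–197.

[6] A. V. Arutyunov – *Optimality Conditions: Abnormal and Degenerate Problems*. Kluwer, Dordrecht, 2000.

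[7] A. Agrachev and A. Lerario – *Systems of quadratic inequalities*. Proc. London Math. Soc. 105 (2012), 622–660; arXiv:1012.5731.

[8] G. Haeser – *An extension of Yuan's lemma and its applications in optimization*. J. Optim. Theory Appl. 174 (2017); arXiv:1704.01109.

[9] R. Behling, G. Haeser, A. Ramos and D. S. Viana – *On a conjecture in second-order optimality conditions*. J. Optim. Theory Appl. 176 (2018); arXiv:1706.07833.

[10] J. F. Bonnans and A. Shapiro – *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.

[11] K. Balodis, S. Ben-David, M. Göös, S. Jain and R. Kothari – *Unambiguous DNFs and Alon–Saks–Seymour*. Proc. 62nd IEEE Symposium on Foundations of Computer Science (2021).

[12] C. Pabbaraju – *Optimal unambiguous DNFs and Alon–Saks–Seymour*. Preprint, 2026 (cited from memory; no proof above depends on it).

[13] K. Adiprasito, S. Avvakumov and R. Karasev – *A subexponential size $\mathbb{RP}^n$*. Combinatorica 42 (2022), 1–8.

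[14] J. Forster – *A linear lower bound on the unbounded error probabilistic communication complexity*. J. Comput. System Sci. 65 (2002), 612–625.

[15] J. Bourgain and L. Tzafriri – *Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis*. Israel J. Math. 57 (1987), 137–224.

[16] B. S. Kashin – *Diameters of some finite-dimensional sets and classes of smooth functions*. Izv. Akad. Nauk SSSR Ser. Mat. 41 (1977), 334–351.
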